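# THE CRITICAL REGULARITY FOR L¹-MINIMIZATION APPLIED TO THE HAMILTON-JACOBI EQUATION $u+|u'|^m=g$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine for which classes of data the $L^1$-minimization method of Guermond and Popov converges to the viscosity solution of $u+|u'|^m=g$, $m\ge1$, on an interval, with zero boundary values and quasi-uniform meshes. No semiconcavity is assumed. If $p>1$ is the exponent of the entropy, the exact minimizers converge for every positive $g$ of Hölder class $C^\alpha$ if and only if
$$\alpha>\frac{p}{2p-1}\quad\text{and}\quad \alpha\ge\min\Big\{\frac{m(m-p)}{mp+p-m},\ \frac{2p}{2p-1}\Big\}.$$
For $m=2$ and Lipschitz data, this means $p\ge 6/5$. For $\alpha<p/(2p-1)$ and a generic positive $g$ in the little Hölder space, the minimizers accumulate at every Lipschitz subsolution with zero boundary values.

**Key words.** Finite elements, $L^1$-minimization, viscosity solution, semiconcavity, critical exponent.

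**AMS subject classifications.** 65N12, 65N30, 35F21, 49L25.

## 1. Introduction

We study the approximation of the one-dimensional equation $u+F(u')=g$, with $F$ convex, by continuous finite elements that minimize the $L^1$-norm of the residual plus an entropy. The entropy is a discrete version of $h\int(v'')_+^p$. We ask how rough $g$ may be before this procedure selects a wrong solution.

The method is due to Guermond and Popov. They proved convergence in one dimension in [9] and in two dimensions in [10], and they gave a one-dimensional algorithm of linear complexity in [11]. These works assume that the viscosity solution is $q$-semiconcave, that is, the sum of a concave Lipschitz function and a $W^{2,q}$ function. One-sided bounds on second derivatives also underlie the uniqueness theory of Lions and Souganidis [13] and the $L^1$-stability theory of Lin and Tadmor [12]. Monotone schemes need no such assumption [3], and Bokanowski, Esteve-Yagüe, and Tsai [4] obtain a convergent method by minimizing their residuals. Recent examples of the failure of residual minimization without an entropy are given in [8]. We know of no result that describes the minimizers of [9, 11] when the solution is not $q$-semiconcave.

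For $F(k)=|k|^m$ we show that the condition in the abstract is necessary and sufficient. Sufficiency holds for every convex $F$ with $F(0)=0$ and $F(k)\ge c|k|^m$ near zero. In particular, for all the functions $F$ admitted in [11] and all positive Lipschitz data, the minimizers converge when $p\ge6/5$. For $F(k)=k^2$ and $p<6/5$, they can fail to converge even when $g$ is continuously differentiable.

The explanation is that a convex corner, which a viscosity solution cannot have, costs only $O(h^{1/p})$. The minimizers accept such a corner when staying near the viscosity solution costs more. We compute this cost by the argument of Modica and Mortola [14]. Related phase-transition energies with irregular wells are studied in [5] and, for a nonlocal energy with Hölder wells of exponent above $1/2$, in [7]. Here the wells are the two roots of $F(k)=g-v$. They depend on the unknown, and they merge where $v=g$. This merging produces the second inequality of the criterion, and with it the number $6/5$.

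Section 2 fixes the setting, and section 3 estimates the cost of corners. Convergence is proved in section 4 and counterexamples are constructed in section 5. The two are combined in the main result, Theorem 5.5. Section 6 contains closing comments.

## 2. The problem setting

This section introduces the equation, the functional, and the exponents that govern the analysis.

### 2.1. The continuous problem

We consider
$$u+F(u')=g\ \text{ in }(0,1),\qquad u(0)=u(1)=0.\tag{2.1}$$
Throughout, $g$ is continuous and positive on $[0,1]$, and $F:\mathbb R\to\mathbb R$ satisfies
$$F\text{ is convex},\qquad F(0)=0,\qquad F(k)>0\ \text{ for }k\ne0.\tag{2.2}$$
Where indicated, we also assume that for some $m\ge1$ and $c>0$,
$$F(k)\ge c|k|^m\quad\text{for }|k|\le1.\tag{2.3}$$

For $t\ge0$, let $k_-(t)\le0\le k_+(t)$ be the roots of $F(k)=t$. They are continuous, locally Lipschitz on $(0,\infty)$, and of at most linear growth. Under (2.3), $|k_\pm(t)|\le Ct^{1/m}$ for bounded $t$.

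We write $C^\alpha$ for $C^{0,\alpha}[0,1]$ if $0<\alpha\le1$, and for $C^{1,\alpha-1}[0,1]$ if $1<\alpha\le2$. Thus $\alpha=1$ means Lipschitz.

We use two classical facts [1, 2]. A Lipschitz function $w$ is a viscosity subsolution if and only if $w+F(w')\le g$ a.e. On any subinterval, a Lipschitz subsolution lies below a Lipschitz supersolution if it does so at the endpoints.

Zero is a subsolution, and a large multiple of $\min(x,1-x)$ is a supersolution. Hence (2.1) has a unique viscosity solution $u$. It is Lipschitz, solves the equation a.e., and satisfies $0\le u\le g$. By comparison, the map $g\mapsto u$ is monotone and nonexpansive in the maximum norm.

A point where $u=g$ is called *sonic*. We need two properties.

**(P1)** On an interval without sonic points, $u'=k_+(g-u)$ up to some point and $u'=k_-(g-u)$ afterwards. Either part may be empty. Indeed, the supersolution inequality forbids local minima there.

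**(P2)** At a sonic point $u'=0$, because $k_-(g-u)\le u'\le k_+(g-u)$ a.e. If $g$ is differentiable, then $g'=0$ there too, since $g-u$ has an interior minimum.

### 2.2. The discrete problem

Fix a sequence of meshes $0=x_0<\dots<x_{n+1}=1$, indexed by $h\to0$, with $c_0h\le x_{i+1}-x_i\le h$. Let $X_h$ be the space of continuous piecewise polynomials of a fixed degree, at least one, that vanish at $0$ and $1$. Points that are not nodes are called *regular*.

Fix $p>1$ and set $R(v)=v+F(v')-g$. The functional of [11, (2.10)] is
$$J(v)=\int_0^1|R(v)|\,dx+h\sum_{i=0}^n\int_{x_i}^{x_{i+1}}(v'')_+^p\,dx+h^{2-p}\sum_{i=1}^n\big(v'(x_i+)-v'(x_i-)\big)_+^p.\tag{2.4}$$
For a closed interval $I$, we write $J(v;I)$ for the same expression restricted to $I$.

Since $|k|\le C(1+F(k))$, Gronwall's lemma gives
$$|v'|\le C(1+|v|+|R(v)|),\qquad \|v\|_\infty\le C(1+J(v)).\tag{2.5}$$
Hence $J$ attains its minimum on $X_h$. We denote this value by $\min J$, and any minimizer by $u_h$. The constants $c,C>0$ never depend on $h$.

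### 2.3. The exponents

Set
$$\rho=h^{1/p},\qquad \theta=1+\frac1m-\frac1p,\qquad \alpha_1=\frac p{2p-1},\qquad \alpha_2=m\Big(\frac1\theta-1\Big)=\frac{m(m-p)}{mp+p-m}.$$
Then
$$\alpha\ge\alpha_2\iff\theta\ge\frac m{m+\alpha}.\tag{2.6}$$
Comparing $\theta$ with $1-\frac1{2p}$ shows that $\alpha_2-\frac m{2p-1}$ has the sign of $m-2p$. Therefore
$$\alpha_2<2\alpha_1\iff m<2p,\qquad\qquad \min(\alpha_2,2\alpha_1)\le\frac{\min(m,2p)}{2p-1}.\tag{2.7}$$

## 3. The cost of a convex corner

We show here that $\rho$ is the scale at which $J$ distinguishes the viscosity solution from other a.e. solutions.

### 3.1. Lower bounds

**Lemma 3.1.** *Let $v\in X_h$, let $x<x'$ be regular points, and let $I=[x,x']$.*

*(i) We have $v'(x')-v'(x)\le C\rho^{-1}(|I|+h)^{1-1/p}J(v;I)^{1/p}$.*

*(ii) Let $s,D>0$. Suppose that $v'(x)\le k_0$ and $v'(x')\ge k_0+s$, and that $|R(v)|\ge D$ a.e. on $I\cap\{k_0\le v'\le k_0+s\}$. Then*
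$$J(v;I)\ge c\rho sD^{1-1/p}-hD.$$

*The constants depend only on $p$ and $c_0$.*

*Proof.* A closed interval $I'\subset I$ contains at most $1+|I'|/(c_0h)$ nodes. Hölder's inequality, applied to the two entropy terms, bounds the positive part of the measure $v''$:
$$(v'')_+(I')\le C\rho^{-1}(|I'|+h)^{1-1/p}J(v;I)^{1/p}.\tag{3.1}$$
This gives (i).

For (ii), complete the graph of $v'$ by vertical segments. The resulting curve contains an arc that runs from level $k_0$ to level $k_0+s$ and stays between them. Its projection $I'$, possibly a point, satisfies $(v'')_+(I')\ge s$ and $|I'|\le J(v;I)/D$. Then (3.1) gives $s\le C\rho^{-1}D^{1/p-1}(J(v;I)+hD)$. □

The next result replaces the condition $J(v_h)\le Ch$ of [9, 11] by a weaker one.

**Proposition 3.2.** *If $J(v_h)\to0$, then $(v_h)$ is relatively compact in $C[0,1]$, and its cluster points are Lipschitz subsolutions. If $J(v_h)=o(\rho)$, then $v_h\to u$ in $W^{1,1}(0,1)$.*

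*Proof.* By (2.5), $|v_h'|\le C+C|R(v_h)|$, and $R(v_h)\to0$ in $L^1$. So the derivatives are equi-integrable. Along a subsequence, $v_h\to w$ uniformly and $v_h'\rightharpoonup w'$ in $L^1$, with $w$ Lipschitz. Convexity of $F$ gives $w+F(w')\le g$ a.e.

Now let $J(v_h)=o(\rho)$, and suppose that $w$ is not a supersolution. Then for some smooth $\varphi$, the function $w-\varphi$ has a strict local minimum at an interior point $z$ with $w(z)+F(k_0)<g(z)$, where $k_0=\varphi'(z)$. Choose small $s,r>0$ such that on $[z-r,z+r]$, for small $h$,
$$|\varphi'-k_0|\le s,\qquad\text{and}\qquad |v_h'-k_0|\le s\ \Longrightarrow\ R(v_h)\le-s.$$

The part of this interval where $|v_h'-k_0|\le s$ has measure tending to zero. The integral of $v_h'-\varphi'$ over $(z-r,z)$ has a negative limit. Hence $v_h'<k_0-s$ at some regular point of $(z-r,z)$. Likewise, $v_h'>k_0+s$ at some regular point of $(z,z+r)$. Lemma 3.1(ii) gives $J(v_h)\ge c\rho$, a contradiction. Thus $w=u$.

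Finally, $F(v_h')\to g-u$ in $L^1$. The distance from $v_h'$ to $[k_-(g-u),k_+(g-u)]$ therefore tends to zero in measure, and hence in $L^1$. The weak limit $u'$ is a.e. an endpoint of this interval, so the convergence is strong. □

### 3.2. Upper bounds

**Lemma 3.3.** *Let $V$ be $L$-Lipschitz with $V(0)=0$. Suppose that $V''\le\psi$ in distributions, where $0\le\psi\in L^p$. Then*
$$\min J\le\|R(V)\|_1+C\big(|V(1)|+h+h\|\psi\|_p^p\big),\qquad C=C(L,F,p).$$

*Proof.* Let $v$ be the piecewise linear interpolant of $V(x)-xV(1)$. The total variation of $V'$ is at most $2L+2\|\psi\|_1$. Hence
$$\|R(v)-R(V)\|_1\le C(|V(1)|+h+h\|\psi\|_1).$$
The jump of $v'$ at $x_i$ is at most $\int_{x_{i-1}}^{x_{i+1}}\psi$. By Hölder's inequality, the entropy of $v$ is at most $2^ph\|\psi\|_p^p$. □

Suppose that $V'$ jumps up by $s$ at $\xi$. To *round this corner at scale $\tau$* means to add $\frac14s\tau(1-|x-\xi|/\tau)_+^2$ to $V$. This replaces the atom of $V''$ by the density $s/(2\tau)$ on $(\xi-\tau,\xi+\tau)$.

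**Definition 3.4.** A *broken solution* is a continuous function $w$ such that $w(0)=w(1)=0$, $w<g$ on $[0,1]$, and $[0,1]$ splits into finitely many intervals, on each of which $w'=k_+(g-w)$ or $w'=k_-(g-w)$.

At a convex corner $\xi$, the *depth* is $D=g(\xi)-w(\xi)$, and the jump of $w'$ is $s=k_+(D)-k_-(D)$. We let $\mathcal C(w)$ be the sum of $sD^{1-1/p}$ over all convex corners.

**Lemma 3.5.** *Let $g\in C^\alpha$ with $\alpha>\alpha_1$. For every broken solution $w\ge0$,*
$$\limsup_{h\to0}\rho^{-1}\min J\le C\,\mathcal C(w),$$
*with $C$ independent of $w$.*

*Proof.* We may assume $\alpha\le1$. Since $g-w$ is bounded away from zero, $w'$ is the sum of a step function and some $\phi\in C^\alpha$. Define $\delta$ by $\delta^\alpha=h\delta^{(\alpha-1)p}$. The assumption $\alpha>\alpha_1$ gives
$$\delta^\alpha=h^{\alpha/(p-\alpha(p-1))}=o(\rho).$$

Extend $\phi$ by constants, mollify it at scale $\delta$, add the step function, and integrate from $0$. This changes $w$ by $O(\delta^\alpha)$ in $W^{1,\infty}$. Away from the corners, the new second derivative is $O(\delta^{\alpha-1})$. These terms contribute $o(\rho)$ in Lemma 3.3.

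Next round each convex corner at scale $\tau=\rho sD^{-1/p}$. On the rounding interval, the slope lies within $o(1)$ of $[k_-(D),k_+(D)]$, so $|R|\le D+o(1)$. The corner therefore contributes at most
$$C\big(D\tau+hs^p\tau^{1-p}\big)+o(\rho)=2C\rho sD^{1-1/p}+o(\rho).$$
Since $w\ge0$, its Lipschitz constant is bounded in terms of $F$ and $g$. So $C$ does not depend on $w$. □

## 4. Convergence analysis

By Proposition 3.2, it suffices to show that $\min J=o(\rho)$. We do this by two different constructions.

### 4.1. Approximation by cones

The first construction avoids the sonic set by inserting many shallow convex corners.

**Lemma 4.1.** *For $0<2\eta<\min g$, there is a broken solution $w_\eta\ge0$ all of whose convex corners have depth $2\eta$. If (2.3) holds, $g\in C^\alpha$, and $\alpha(m-1)<m$, then the number of these corners is $o(\eta^{-m/(m+\alpha)})$ as $\eta\to0$.*

*Proof.* **Step 1. Construction.** For $z\ge0$, the *cone* with vertex $(\xi,z)$ is the function $W$ defined by $W(\xi)=z$ and
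$$W'=k_\pm\big(\max(g-W,\eta)\big)\quad\text{for }\pm(x-\xi)>0.$$
We have $W\ge z$, and all cones are uniformly Lipschitz.

Let $w^0$ be the minimum of the cones with vertices $(0,0)$ and $(1,0)$. If the compact set $\{w^{j-1}\ge g-\eta\}$ is nonempty, let $\xi_j$ minimize $g$ on it. Let $W_j$ be the cone with vertex $(\xi_j,g(\xi_j)-2\eta)$, and set $w^j=\min(w^{j-1},W_j)$.

The values $g(\xi_j)$ are nondecreasing. For $i<j$ we have $W_i(\xi_j)\ge g(\xi_j)-\eta$, so
$$W_i(\xi_j)-W_i(\xi_i)\ge g(\xi_j)-g(\xi_i)+\eta\ge\eta.\tag{4.1}$$
The vertices are therefore $c\eta$-separated, and the process stops.

The final function $w$ vanishes at $0$ and $1$, and satisfies $0\le w<g-\eta$ and $w(\xi_j)=g(\xi_j)-2\eta$. Solutions of each of the two differential equations are ordered. Hence, between adjacent vertices, $w$ is the minimum of one increasing and one decreasing solution. So $w$ is a broken solution, with convex corners only at the points $\xi_j$.

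The function $w$ is a subsolution. The function $w+2\eta$ is a supersolution, because it equals $g$ at the convex corners and $F\ge0$. Consequently
$$u-2\eta\le w\le u.\tag{4.2}$$

**Step 2. One gap.** Put $d=g-u$. Let $G$ be the interval between adjacent vertices $\xi_i$ and $\xi_j$, where $i<j$. Set $\ell=|G|$ and $\Delta=g(\xi_j)-g(\xi_i)+\eta$. By (4.2), $\max(g-W_i,\eta)\le d+2\eta$. Thus (4.1) gives
$$\eta\le\Delta\le C\int_G(d+2\eta)^{1/m}.\tag{4.3}$$

On $G$ we have $u\ge w\ge g(\xi_i)-2\eta$. Linear interpolation gives $g\le g(\xi_j)+C\ell^\alpha$ there. Hence $d+2\eta\le4\Delta+C\ell^\alpha$ on $G$, and
$$\Delta\le C\ell(\Delta+\ell^\alpha)^{1/m}.$$
If $\Delta\ge\ell^\alpha$, this yields $\Delta^{\alpha(1-1/m)}\le C\ell^\alpha$. Since $\Delta$ is bounded and $\alpha(1-1/m)<1$, we obtain $\Delta\le C\ell^\alpha$ in every case. Therefore
$$d\le C\ell^\alpha\quad\text{on }G.\tag{4.4}$$

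**Step 3. Counting.** Let $\lambda=\eta^{m/(m+\alpha)}$, so that $\eta=\lambda^{1+\alpha/m}$. Fix $A>1$. At most $1/(A\lambda)$ gaps are longer than $A\lambda$. Let $N'$ be the number of the others. Sum (4.3) over these, use (4.4), and divide by $\lambda^{\alpha/m}$:
$$N'\lambda\le CA^{\alpha/m}\,\big|\{0<d\le C(A\lambda)^\alpha\}\big|+C\lambda^{(1+\alpha/m-\alpha)/m}.$$
Both terms tend to zero with $\eta$. Since $A$ is arbitrary, the number of vertices is $o(1/\lambda)$. □

### 4.2. Smoothing near the sonic set

The second construction requires more regularity of $g$, but does not use (2.3).

**Lemma 4.2.** *If $g\in C^{2\alpha_1}$, then $\min J=o(\rho)$.*

*Proof.* Let $\alpha=2\alpha_1\in(1,2)$, and define $\delta$ by $\delta^\alpha=\rho$. Then $h\delta^{(\alpha-2)p}=\rho$.

**Step 1. The data.** The sonic set $K$ is compact in $(0,1)$. Given $\varepsilon>0$, choose a finite union of open intervals $O\supset K$ and a cutoff $\chi\in C_c^\infty(0,1)$ such that $0\le\chi\le1$, $\chi=1$ near $\overline O$, and $|\operatorname{supp}\chi\setminus K|<\varepsilon$. With an even mollifier $\varrho_\delta$, set
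$$g_\delta=g+\chi\,(g*\varrho_\delta-g).$$
Then $|g_\delta-g|\le C\rho$ and $|g_\delta'|\le C_\varepsilon$. Near $\overline O$ we also have $|g_\delta''|\le C\delta^{\alpha-2}$.

By (P2), $g'=0$ on $K$. If $x$ is a density point of $K$, then every point of $[x-\delta,x+\delta]$ is within $o(\delta)$ of $K$. So $|g'|=o(\delta^{\alpha-1})$ on that interval. Dominated convergence gives
$$\|g_\delta-g\|_1\le(C\varepsilon+o(1))\rho,\qquad \int_O|g_\delta''|\le(C\varepsilon+o(1))\delta^{\alpha-2}.\tag{4.5}$$

**Step 2. A pointwise bound.** Let $V$ be the viscosity solution with datum $g_\delta$. It converges uniformly to $u$. Hence $g_\delta-V\ge c_\varepsilon$ on a fixed neighborhood of $[0,1]\setminus O$, and (P1) gives $V''\le C_\varepsilon$ there.

Inside $O$ we use the classical translation argument [1]. Let $M=C\delta^{\alpha-2}$, with $\delta$ so small that $M\ge C_\varepsilon$. For small $t$, the function
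$$\tfrac12\big(V(\cdot+t)+V(\cdot-t)-Mt^2\big)$$
is a subsolution in $O$ by convexity, and it lies below $V$ on $\partial O$. By comparison, it lies below $V$ in $O$. Thus $\psi=(V'')_+$ is a function bounded by $M$.

**Step 3. An integral bound.** On the sonic set of $V$ we have $V'=0$, so $\psi=0$ a.e. there. By (P1), $\psi$ then vanishes a.e. outside the open sets
$$A_+=\{0<V'<g_\delta'\},\qquad A_-=\{g_\delta'<V'<0\}.$$

Let $(z_1,z_2)$ be a component of $A_+\cap O$ with $z_1\in O$. Then $V'(z_1+)=g_\delta'(z_1)$. This follows from (P2) if $z_1$ is sonic for $V$, and from (P1) otherwise. As $V'$ increases on $(z_1,z_2)$,
$$\int_{z_1}^{z_2}\psi\le V'(z_2-)-V'(z_1+)\le g_\delta'(z_2)-g_\delta'(z_1).$$
The components that begin on $\partial O$ contribute at most $C_\varepsilon$ in total. The set $A_-$ is treated symmetrically, using right endpoints. Hence $\int_O\psi\le\int_O|g_\delta''|+C_\varepsilon$.

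Together with (4.5) and Step 2, this gives
$$h\|\psi\|_p^p\le C_\varepsilon h+hM^{p-1}\int_O\psi\le(C\varepsilon+o(1))\rho.$$
Since $R(V)=g_\delta-g$, Lemma 3.3 yields $\min J\le(C\varepsilon+o(1))\rho$. As $\varepsilon$ is arbitrary, the lemma follows. □

### 4.3. The convergence theorem

**Theorem 4.3.** *Assume (2.2), and let $g\in C^\alpha$ be positive. Suppose that either*

*(i) $\alpha\ge2\alpha_1$, or*

*(ii) (2.3) holds, $\alpha>\alpha_1$, and $\alpha\ge\alpha_2$.*

*Then $\min J=o(h^{1/p})$. Every sequence $v_h\in X_h$ with $J(v_h)\le\min J+o(h^{1/p})$ converges to $u$ in $W^{1,1}(0,1)$.*

*Proof.* Case (i) follows from Lemma 4.2 and Proposition 3.2.

In case (ii) we may assume $\alpha<2\alpha_1$. Then $m<2p$ by (2.7), so $\alpha(1-1/m)<1$. By Lemma 4.1 and (2.6),
$$\mathcal C(w_\eta)=o\big(\eta^{\theta-m/(m+\alpha)}\big)=o(1).$$
Lemma 3.5 gives $\min J=o(\rho)$, and Proposition 3.2 applies. □

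**Remark 4.1.** If $u$ is $q$-semiconcave, then $u'$ has bounded variation, and so does $g=u+F(u')$. For $m=p=2$, Theorem 4.3 covers every positive $g\in C^\alpha$ with $\alpha>2/3$. This includes nowhere differentiable data, for which $u$ is not $q$-semiconcave for any $q$.

## 5. Counterexamples

We now show that the restrictions in Theorem 4.3 are necessary. The first mechanism works for every $F$ satisfying (2.2). The second relies on a large sonic set.

### 5.1. Prescribing the limit

The entropy penalizes only increases of the slope. An asymmetric oscillation of $g$ can therefore favor either root of $F(k)=g-v$.

**Lemma 5.1.** *Given $\varepsilon>0$ and $M\ge1$, there is $A=A(\varepsilon,M,F,p,c_0)$ with the following property. Let $g_0$ be positive and Lipschitz. Let $w$ be a broken solution for $g_0$ with at most $M$ corners and with $M^{-1}\le g_0-w\le M$. Then for every sufficiently small $h$ there is a positive $g$ such that*
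$$\|g-g_0\|_\infty\le A\rho,\qquad \operatorname{Lip}(g-g_0)\le A\rho^{1-1/\alpha_1},\tag{5.1}$$
*and every minimizer for the datum $g$ satisfies $\|u_h-w\|_\infty<\varepsilon$.*

*Proof.* Constants depend only on $M,F,p,c_0$. We use a parameter $\mu\le1/9$, to be fixed at the end, and take $h$ small depending on $\mu$, $g_0$, and $w$.

**Step 1. The datum.** Set $a=\mu^{-p}\rho$ and $\delta=\mu^{-1}\rho a^{1-1/p}$. Then
$$h\Big(\frac a{\mu\delta}\Big)^p=a,\qquad h\Big(\frac a\delta\Big)^p=\rho,\qquad h=o(\delta),\qquad \delta=o(\rho).\tag{5.2}$$
Let $S$ be the piecewise linear function with values $0,1,-1,0$ at the points $0,\frac{1-\mu}2,\frac{1+\mu}2,1$. It has mean zero, and $S'\le3$.

Pack the intervals between the corners of $w$ with nonoverlapping intervals of length $\delta$, called *teeth*, leaving length at most $C\delta$ uncovered. Define $V$ by $V(0)=0$ and
$$V'=w'+aS\big((x-t)/\delta\big)\ \text{ on each tooth }[t,t+\delta],\qquad V'=w'\ \text{ elsewhere}.$$
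Then $V(1)=0$ and $|V-w|\le a\delta$.

Put $g=V+F(V')$. The difference $g-g_0$ is continuous and bounded by $Ca$. Its Lipschitz constant is at most $Ca/(\mu\delta)=C\mu^{-1}\rho^{1-1/\alpha_1}$. This gives (5.1).

Round the convex corners of $V$ at scale $\rho$. Lemma 3.3 and (5.2) then give $\min J\le C\rho$.

**Step 2. A differential inequality.** Let $v$ be a minimizer, and write $R=R(v)$ and $\sigma=\operatorname{sgn}V'$. Set $D=1/(4M)$, so that $g-V\ge3D$. Choose $s>0$ with $F\le D$ on $[-s,s]$.

We work on the largest interval $[0,x^*]$ on which $|v-V|\le D$. There, $|v'|\le s$ implies $|R|\ge D$. We also have
$$F(v')-F(V')=R-(v-V).\tag{5.3}$$
The slope of $F$ is bounded away from zero outside $[-s,s]$. Treating separately the cases $\sigma v'>s$, $|v'|\le s$, and $\sigma v'<-s$, we obtain
$$|v'-V'|\le C\big(|v-V|+|R|+\mathbf 1_B\big),\qquad B=\{x\le x^*:\ \sigma v'<-s\}.\tag{5.4}$$

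**Step 3. The set $B$ is small.** Call a tooth $T\subset[0,x^*]$ *cheap* if $J(v;T)\le c_1a\mu\delta$, where $c_1$ is a small constant. The other teeth in $[0,x^*]$ have total length at most $C\rho/(a\mu)=C\mu^{p-1}$.

We claim that a cheap tooth contains a regular point where $\sigma v'>s$. Consider the intervals of length $\mu\delta$ just before and just after the fall of $S$. They contain regular points $z_1<z_2$ with $|R(z_i)|\le2c_1a$. At these points $s<|v'|\le C$, and $V'(z_1)-V'(z_2)\ge a$. By (5.4), $v-V$ varies by at most $C\delta=o(a)$ on $T$. For small $c_1$, (5.3) therefore gives
$$\sigma\big(F(v'(z_1))-F(v'(z_2))\big)\ge ca.$$
If $\sigma v'<-s$ at both points, this forces $v'(z_2)-v'(z_1)\ge ca$. Since $z_2-z_1\le3\mu\delta$, Lemma 3.1(i) and (5.2) then give
$$J(v;T)\ge c\,ha^p(\mu\delta)^{1-p}=c\,a\mu\delta,$$
with $c$ independent of $c_1$. Taking $c_1<c$ proves the claim.

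Thus a cheap tooth that meets $B$ in positive measure contains regular points with $v'<-s$ and regular points with $v'>s$. Group such teeth into consecutive pairs. By Lemma 3.1(ii), each pair accounts for at least $c\rho$ of $J(v)$, so there are at most $C$ such teeth. Hence $|B|\le C(\mu^{p-1}+\delta)$.

**Step 4. Conclusion.** Gronwall's lemma and (5.4) give $|v-V|\le C(\mu^{p-1}+\rho)$ on $[0,x^*]$. Fix $\mu$ so that $C\mu^{p-1}<\frac12\min(D,\varepsilon)$. For small $h$, we then have $x^*=1$ and $\|v-w\|_\infty<\varepsilon$. □

We combine this lemma with an *openness property*. For fixed $h$, the data for which all minimizers lie in a given open subset of $X_h$ form an open set in the maximum norm. Indeed, if $g_n\to g$ uniformly, then minimizers for $g_n$ are bounded by (2.5), and their cluster points are minimizers for $g$.

The little Hölder space $c^\alpha$ is the closure of the Lipschitz functions in $C^\alpha$.

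**Theorem 5.2.** *Assume (2.2) and $0<\alpha<\alpha_1$. For all positive $g\in c^\alpha$ outside a meager set, and for every choice of minimizers, the cluster points of $(u_h)$ in $C[0,1]$ are exactly the Lipschitz subsolutions of (2.1) that vanish at $0$ and $1$.*

*Proof.* **Step 1.** Let $P$ be a polynomial with rational coefficients that vanishes at $0$ and $1$. Let $O_P$ be the open set of positive $g\in c^\alpha$ with $P+F(P')<g$ on $[0,1]$. Let $A_{P,n}$ be the set of positive $g\in c^\alpha$ such that, for some $h<1/n$, all minimizers satisfy $\|u_h-P\|_\infty<1/n$. This set is open. We show that it is dense in $O_P$.

Let $g_0\in O_P$ be Lipschitz. We approximate $P$ by the standard zigzag construction (see [6]). On each interval of a fine partition, take the minimum of two functions:

- the solution of $W'=k_+(g_0-W)$ that equals $P$ at the left end;
- the solution of $W'=k_-(g_0-W)$ that equals $P$ at the right end.

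Since $k_-(g_0-P)<P'<k_+(g_0-P)$, this defines a broken solution arbitrarily close to $P$. Apply Lemma 5.1 to it. By (5.1), $\|g-g_0\|_{C^\alpha}\le CA\rho^{1-\alpha/\alpha_1}$, which tends to zero. This proves density.

**Step 2.** The sets $O_P\setminus A_{P,n}$ are nowhere dense. For $g$ outside their union, every $P$ with $g\in O_P$ is a cluster point.

These polynomials approximate every Lipschitz subsolution $w$ with zero boundary values. To see this, replace $w$ by the strict subsolution $(1-t)w$, with $t>0$ small. Reflect it oddly at both endpoints, mollify, and approximate the result together with its derivative. Since the set of cluster points is closed, it contains $w$.

Conversely, $\min J\to0$ for every positive continuous $g$, by Lemma 4.2 and uniform approximation of $g$. So every cluster point is a subsolution, by Proposition 3.2. □

**Proposition 5.3.** *Assume (2.2). There is a positive $g\in C^{\alpha_1}$ for which no sequence of minimizers converges uniformly to $u$.*

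*Proof.* Let $2\varepsilon>0$ be the value at $1/2$ of the viscosity solution with datum $1$.

For a Lipschitz datum $\tilde g$ with $1<\tilde g<3$, consider the solution of $W'=k_-(\tilde g-W)$ with $W(0)=0$, and the solution of $W'=k_+(\tilde g-W)$ with $W(1)=0$. Their maximum is a nonpositive broken solution with one corner. It satisfies the hypotheses of Lemma 5.1 with $M$ independent of $\tilde g$.

Start from $g_0=2$ and apply the lemma repeatedly, always with the same $A$. We obtain data $g_n$ and mesh sizes $h_n$ such that all minimizers for $g_n$ satisfy $u_{h_n}(1/2)<\varepsilon$. With $t_n=h_n^{1/(p\alpha_1)}$,
$$\|g_n-g_{n-1}\|_\infty\le At_n^{\alpha_1},\qquad \operatorname{Lip}(g_n-g_{n-1})\le At_n^{\alpha_1-1}.$$

Choose the $h_n$ decreasing so fast that $t_{n+1}\le t_n/2$ and $1<g_n<3$. By openness, we can also arrange that each inequality $u_{h_n}(1/2)<\varepsilon$ persists for the datum $g=\lim g_n$. Then $g\in C^{\alpha_1}$, because
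$$\sum_n\min\big(t_n^{\alpha_1},\,r\,t_n^{\alpha_1-1}\big)\le Cr^{\alpha_1}\quad\text{for }r>0.$$
On the other hand, $u(1/2)\ge2\varepsilon$ by comparison. □

### 5.2. A large sonic set

**Proposition 5.4.** *Let $F(k)=|k|^m$ and $\alpha_1<\alpha<\min(\alpha_2,2\alpha_1)$. There are a positive $g\in C^\alpha$ and $\varepsilon>0$ such that $\|u_h-u\|_\infty>\varepsilon$ for all small $h$ and all minimizers. The datum $g$ does not depend on the meshes.*

*Proof.* Increasing $\alpha$ slightly, we may assume $\alpha\ne1$. Since $\alpha_2>0$, we have $m>p$ and $\theta<1$. By (2.6) and (2.7), we can choose $\beta>\alpha$ so close to $\alpha$ that
$$\beta<\frac{\min(m,2p)}{2p-1},\qquad \theta<\nu:=\begin{cases}1-1/m,&m>2p,\\ (1+\alpha/m+\beta-\alpha)^{-1},&m\le2p.\end{cases}\tag{5.5}$$
If $m\le2p$, then $\alpha<2\alpha_1\le m/(m-1)$, which gives $\nu\beta\le1$.

**Step 1. The datum.** Take $\zeta\in C_c^\infty(-1,1)$ with $0\le\zeta\le1$ and $\zeta=1$ on $[-\frac12,\frac12]$. Set
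$$\gamma(x)=\sum_{j\ge j_0}\delta_j^\alpha\sum_{i\in\mathbb Z}\zeta\Big(\frac{x-i2^{-j}}{\delta_j}\Big),\qquad \delta_j=j^{-2}2^{-j}.$$
The $r$th derivative of the $j$th term is $O(\delta_j^{\alpha-r})$, and $\delta_{j+1}\le\delta_j/2$. Hence $\gamma\in C^\alpha$. For large $j_0$,
$$\big|[0,1]\cap\{\gamma>0\}\big|\le\sum_{j\ge j_0}2j^{-2}\le\tfrac1{200}.\tag{5.6}$$

Let $I$ be an interval of small length $\ell$, and choose $j$ with $\ell/4<2^{-j}\le\ell/2$. Then $I$ contains an interval of length $\delta_j$ on which $\gamma\ge\delta_j^\alpha$. So
$$\int_I\min(\gamma,\ell^\alpha)\ge\delta_j^{1+\alpha}\ge\ell^{1+\beta}.\tag{5.7}$$

Let $g=b+\gamma$, where $b>0$ is a small constant. With $m'=m/(m-1)$, the function
$$b-b\big(1-4\min(x,1-x)\big)_+^{m'}$$
is a subsolution provided $(4bm')^m\le b$. Thus $u\ge b$ on $I_0=[\frac14,\frac34]$.

Let $v$ be a minimizer and put $y=b-v$. Lemmas 3.5 and 4.1, with $\eta$ fixed, bound $\min J$. We therefore have
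$$J(v)\le C\rho,\qquad R:=R(v)=|v'|^m-y-\gamma.\tag{5.8}$$

**Step 2. A layer estimate.** We claim that for small $h$ and $0<Y\le Y_0$, with $Y_0$ fixed,
$$|\{Y<y\le2Y\}|\le C\big(Y^{\nu-\theta}+\rho/Y\big).\tag{5.9}$$
Let $U=\{x\in(0,1):y>Y\}$ and $s=(Y/2)^{1/m}$. On $U$, the inequality $|v'|\le s$ implies $|R|\ge Y/2$.

An *ascent* is a maximal open interval in $U$ on which $v$ is nondecreasing and which contains a regular point with $v'>s$. *Descents* are defined symmetrically. The points of $U$ that lie in neither have measure at most $C\rho/Y$.

Take regular points $z<z'$ in two different ascents, with $v'>s$ at both. There is a regular point $x\in(z,z')$ with $v'(x)<0$ and $[x,z']\subset U$. If $[z,z']\subset U$, this follows from maximality. Otherwise it follows because $y$ rises from the value $Y$ after the last point of $[z,z']$ outside $U$.

Lemma 3.1(ii), with $k_0=0$ and $D=Y/2$, gives
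$$J(v;[x,z'])\ge c\rho Y^\theta-hY\ge c'\rho Y^\theta.$$
For successive ascents these intervals are disjoint. Hence there are at most $CY^{-\theta}$ ascents. By reflection, the same holds for descents.

The intersection of an ascent or descent with $\{y\le2Y\}$ is an interval $I$ with $\int_I|v'|\le Y$. To prove (5.9), it remains to show that
$$|I|\le CY^\nu+CY^{-1}\int_I|R|.\tag{5.10}$$
If $m>2p$, integrate the inequality $1\le|v'|/s+2|R|/Y$ over $I$.

If $m\le2p$, put $\ell=Y^\nu$. We may assume $|I|\ge\ell$. On $U$, (5.8) gives $\gamma\le|v'|^m+|R|$, and so
$$\min(\gamma,\ell^\alpha)\le\ell^{\alpha-\alpha/m}|v'|+|R|.$$
Integrating and using (5.7), we find
$$\tfrac12|I|\ell^\beta\le\ell^{\alpha-\alpha/m}Y+\int_I|R|.$$
Since $\ell^{\alpha-\alpha/m-\beta}Y=\ell$ and $\ell^\beta\ge Y$, this proves (5.10).

**Step 3. The minimizer is mostly near $b$.** Suppose that $\|v-u\|_\infty\le\varepsilon$. Then $y\le\varepsilon$ on $I_0$. Let $E=I_0\cap\{|y|>A\rho\}$.

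To bound the part of $E$ where $y>0$, sum (5.9) over $Y=2^iA\rho\le\varepsilon$, $i\ge0$. To bound the part where $y<0$, use (5.6) and the inequality $R\ge-y$ on $\{\gamma=0\}$. This gives
$$|E|\le\tfrac1{200}+C\big(\varepsilon^{\nu-\theta}+A^{-1}\big)\le\tfrac1{100},$$
once $\varepsilon$ is fixed small and $A$ is fixed large.

**Step 4. The contradiction.** Divide $I_0$ into equal intervals whose length $L$ is comparable to $\rho^{1-1/(2p)}$. Call such an interval $I$ *good* if
$$|E\cap I|<L/7\quad\text{and}\quad J(v;I)\le20LJ(v).$$
The good intervals have total length at least $\frac12-\frac7{100}-\frac1{10}>\frac14$.

Divide a good interval into seven equal parts. Each part contains a point where $|y|\le A\rho$. The points in the first and third parts yield a regular point between them with $v'\le14A\rho/L$. Those in the fifth and seventh parts yield one with $v'\ge-14A\rho/L$. Lemma 3.1(i) then shows that on the fourth part,
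$$|v'|\le C\rho/L+CL\rho^{1/p-1}\le C\rho^{1/(2p)},\qquad\text{and hence}\qquad |y|\le C\rho.$$

By (5.7) and (5.8), the integral of $|R|$ over the fourth part is at least
$$(L/7)^{1+\beta}-CL\big(\rho+\rho^{m/(2p)}\big).$$
The first inequality in (5.5) says that $\rho+\rho^{m/(2p)}=o(L^\beta)$. Summing over the good intervals gives $J(v)\ge cL^\beta$. For small $h$, this contradicts $J(v)\le C\rho$. □

### 5.3. The main result

**Theorem 5.5.** *Let $F(k)=|k|^m$ with $m\ge1$, and let $p>1$ and $0<\alpha\le2$. Fix a sequence of quasi-uniform meshes and a polynomial degree. If*
$$\alpha>\frac p{2p-1}\qquad\text{and}\qquad\alpha\ge\min\Big\{\frac{m(m-p)}{mp+p-m},\ \frac{2p}{2p-1}\Big\},\tag{5.11}$$
*then for every positive $g\in C^\alpha$, every sequence of minimizers of (2.4) converges in $W^{1,1}(0,1)$ to the viscosity solution of (2.1).*

*If (5.11) fails, there is a positive $g\in C^\alpha$ for which no sequence of minimizers converges uniformly to the viscosity solution.*

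*Proof.* Sufficiency is Theorem 4.3. If $\alpha\le\alpha_1$, apply Proposition 5.3. If $\alpha>\alpha_1$ and the second inequality fails, apply Proposition 5.4. □

**Corollary 5.6.** *For $F(k)=k^2$, the minimizers converge to the viscosity solution for every positive Lipschitz $g$ if and only if $p\ge6/5$.*

*Proof.* We always have $\alpha_1<1<2\alpha_1$. For $m=2$ we have $\alpha_2=(4-2p)/(3p-2)$, which is at most $1$ exactly when $p\ge6/5$. □

**Remark 5.1.** Hypotheses (4.2)–(4.4) of [11] imply (2.2), and (2.3) with $m=2$. For $p\ge6/5$ and positive Lipschitz data, Theorem 4.3 therefore applies to all those Hamiltonians. It needs neither $q$-semiconcavity nor the conditions (4.5)–(4.6) that [11] imposes on $g$. For $F(k)=k^2$ and $p<6/5$, we have $\alpha_2>1$, so Proposition 5.4 gives a continuously differentiable counterexample.

## 6. Conclusions

For problem (2.1) with positive data, convergence of $L^1$-minimization does not require semiconcavity. Unlike the convergence of monotone schemes, however, it can fail for continuous data, and Theorem 5.5 gives the exact Hölder regularity needed when $F(k)=|k|^m$. All the thresholds in (5.11) decrease as $p$ increases, so a larger entropy exponent admits rougher data.

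These results concern global minimizers of the exactly integrated functional (2.4). They do not analyze the fast algorithm of [11] outside its hypotheses, and they do not address higher dimensions.
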